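# DERIVATIVES REPLACE COORDINATES: DEGREE AND TOKEN THRESHOLDS FOR POSITION-FREE NEURAL OPERATORS ON PERIODIC SCALAR FIELDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Neural operator transformers normally learn where their tokens lie from positional encodings. The recent PINOT architecture also stores a degree-$K$ polynomial fit in each token. We show that this local information can replace position, and we determine how much is needed for scalar fields on the $d$-dimensional torus.

Without coordinates, the only global information available to a measure-weighted transformer under refinement is the joint distribution of the derivatives up to order $K$. For $K=0$, this distribution determines no nonconstant field up to translation. For $K=1$, it determines almost every smooth field, in the sense of prevalence. For $K=2$, it determines every real-analytic field, and degree two is necessary for this when $d\ge2$. On compact sets of fields so determined, one position-free pooling layer approximates every continuous translation-equivariant operator in $L^2$, on all sufficiently fine partitions.

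We also find the number of tokens. Take a generic field with a full box of $n$ Fourier modes, and exact tokens of $D=\binom{d+K}{d}$ coefficients from patches with a generic common scale and generic unknown centers. For fixed $K\ge1$, $(1+o(1))\,n/(D-d)$ tokens are necessary and sufficient to recover the field and all centers up to one translation. For $K=1$ we locate the threshold to within one token. We do not bound network size or training cost.

## 1 INTRODUCTION

Neural operators (Kovachki et al., 2023) learn maps between function spaces, such as solution maps of partial differential equations. Transformer-based operators cut the input field into tokens and combine them by attention. Attention treats tokens as an unordered collection, so their spatial arrangement is supplied through absolute or relative positional encodings.

PINOT (Anonymous, 2027) changes what a token contains. It fits a polynomial of degree $K$ on each patch, rescales the coefficients so that they converge to derivatives, and weights attention by patch volume. Its authors prove that predictions have a partition-independent limit. They also prove that, in this limit, a token with $K\ge1$ carries more information than a local average.

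This leaves open what the extra information buys. When coordinates are available, field values and a single average already give universality (Lanthaler et al., 2023). Moreover, a statement about one token does not say how many tokens a field requires.

We study both questions after removing the coordinates. The model receives a shuffled collection of local polynomials, written in common axes, with no locations, distances or adjacency. Its refinement limit is translation-equivariant by construction. It also seems unable to evaluate even the heat semigroup, since it is not told which pieces are close together. We prove that the pieces themselves usually contain this information.

The least expected case is $K=1$. The pairs $(v,\nabla v)$ fill a hypersurface, which acts as a Hamilton–Jacobi equation for $v$. For $d\ge2$, this equation typically has an infinite-dimensional family of local solutions. The ambiguity is removed by the *density* of tokens on the hypersurface, which is exactly what measure weighting preserves.

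For scalar fields on the torus, we establish three results:

- **Degree thresholds.** The distribution of values and gradients determines almost every smooth field up to translation. Adding Hessians determines every analytic field, in every dimension. For $d\ge2$, neither degree can be lowered.
- **Token threshold.** A generic band-limited field with $n$ modes is determined by about $n/(D-d)$ exact tokens of generic scale at generic unknown centers, and by no fewer. With known centers, the count is about $n/D$. Discarding position thus costs $d$ coefficients per token, to leading order.
- **Position-free universality.** On compact sets of the fields in the first result, one pooling layer is universal for continuous translation-equivariant operators, uniformly over sufficiently fine partitions.

## 2 METHODOLOGY

### 2.1 PROBLEM DEFINITION

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with Lebesgue measure normalized to one. A *field* is a real function $v\in C^\infty(\mathbb T^d)$, and $\tau_av=v(\cdot+a)$ is its translate. Its $K$-jet and *token law* are

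$$J^Kv(x)=(\partial^\alpha v(x))_{|\alpha|\le K}\in\mathbb R^D,\qquad \nu_K(v)=(J^Kv)_\#\,dx,\qquad D=\binom{d+K}{d}.$$

Thus $\nu_K(v)$ is the distribution of the jet at a uniformly random point. We call $v$ **$K$-rigid** if:

1. every field $w$ with $\nu_K(w)=\nu_K(v)$ is a translate of $v$; and
2. for almost every $x$, the equality $J^Kv(x')=J^Kv(x)$ implies $\tau_{x'}v=\tau_xv$.

The first condition recovers the field. The second locates a token within it, up to periods of the field. A $K$-rigid field is also $(K+1)$-rigid.

We write $V_N$ for the real trigonometric polynomials with frequencies in $\Lambda=\{-N,\dots,N\}^d$, and $n=(2N+1)^d$ for its dimension.

### 2.2 MODEL ARCHITECTURE

#### 2.2.1 POSITION-FREE COEFFICIENT ENCODER

Fix a compactly supported probability measure $\rho$ on $\mathbb R^d$ for which least-squares fits of degree $K$ are unique. It describes the reference patch and its sampling pattern. For a center $r$ and scale $h>0$, fit in $L^2(\rho)$ and normalize:

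$$v(r+h\xi)\approx\sum_{|\alpha|\le K}c_\alpha\frac{\xi^\alpha}{\alpha!},\qquad T_hv(r)=\big(h^{-|\alpha|}c_\alpha\big)_{|\alpha|\le K}. \tag{1}$$

Up to an invertible change of basis, these are PINOT's coefficients with the identity lift. Taylor's theorem gives $T_hv=J^Kv+O(h)$, so we set $T_0v=J^Kv$. The center $r$ is not passed to the model.

#### 2.2.2 MEASURE-WEIGHTED PROCESSOR AND DECODER

Remove the coordinates from PINOT's lift and delete its patch-center encoding. The jet of the lifted field is then a function of $J^Kv$, and each continuum attention layer integrates against $\nu_K(v)$. At any depth, the refinement limit therefore has the form

$$\widehat u(x)=F\big(J^Kv(x),\nu_K(v)\big). \tag{2}$$

Our impossibility result applies to every map of this form.

For approximation we need only a *pooled network*. Given tokens $z_i$ and weights $\mu_i$ summing to one, its output on patch $i$ is the constant

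$$\widehat u_i=\Phi\Big(z_i,\sum_j\mu_j\,\phi(z_j)\Big). \tag{3}$$

Here $\phi$ and $\Phi$ are multilayer perceptrons with a fixed continuous nonpolynomial activation. This is one measure-weighted attention layer with zero queries and a skip connection.

### 2.3 THEORETICAL ANALYSES

**Theorem 1 (Degree thresholds).** *Let $d\ge1$.*

*(a) No nonconstant field is $0$-rigid.*

*(b) There is $N_0=N_0(d)$ such that, for every field $v_0$, the field $v_0+q$ is $1$-rigid for Lebesgue-almost every $q\in V_{N_0}$.*

*(c) Every real-analytic field is $2$-rigid. If $d\ge2$, some real-analytic fields are not $1$-rigid.*

*(d) Some smooth fields are not $K$-rigid for any $K$.*

Part (b) is what we mean by "almost every smooth field." By conditioning on the high modes, it applies almost surely to smooth Gaussian Fourier series with independent real coefficients of positive variance. The competing field $w$ need not be generic.

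A configuration $(v,r)\in V_N\times(\mathbb T^d)^M$ is **determined** if every $(w,s)\in V_N\times(\mathbb T^d)^M$ satisfying

$$T_hw(s_i)=T_hv(r_i),\qquad i=1,\dots,M,$$

has $w=\tau_av$ and $s_i=r_i-a$ for a single $a$. Let $M^*$ be the least $M$ for which almost every configuration is determined.

**Theorem 2 (Token threshold).** *Let $K\ge1$ and $N\ge2$. For $h=0$, and for all $h>0$ outside a countable set,*

$$\frac{n-d}{D-d}\;\le\;M^*\;\le\;1+\min\Big\{n-d,\ \frac{n}{D-d}+K(2N+1)^{d-1}\Big\}. \tag{4}$$

*Below the lower bound, almost no configuration is determined. For $M\ge M^*$, almost every configuration $(v,r)$ is determined and stable: for every bounded $\mathcal B\subset V_N$ there is $C=C(v,r,\mathcal B)$ such that*

$$\min_a\Big(\|w-\tau_av\|_{L^2}+\max_i\operatorname{dist}(s_i,r_i-a)\Big)\le C\max_i|T_hw(s_i)-T_hv(r_i)| \tag{5}$$

*for all $w\in\mathcal B$ and all $s$.*

For $K=1$, this gives $M^*\in\{n-d,\,n-d+1\}$. For fixed $d$ and $K$, it gives $M^*=(1+O(1/N))\,n/(D-d)$. The centers are generic, so these patches may overlap or leave gaps. Exact partitions are covered by the next theorem.

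**Theorem 3 (Position-free universality).** *Let $\mathcal G:C^\infty(\mathbb T^d)\to C(\mathbb T^d)$ be continuous and commute with translations, and let $\varepsilon>0$.*

*(a) Let $\mathcal K\subset C^\infty(\mathbb T^d)$ be a compact set of $K$-rigid fields. There are a pooled network and $\delta>0$ such that $\|\widehat u-\mathcal Gv\|_{L^2}\le\varepsilon$ for all $v\in\mathcal K$. This holds on every finite measurable partition into patches $P_i$ of diameter at most $\delta$, with $\mu_i=|P_i|$, whenever $|z_i-J^Kv(r_i)|\le\delta$ for some $r_i\in P_i$.*

*(b) In the setting of Theorem 2, let $M\ge M^*$ and let $(v,r)$ be random with a density. There is a pooled network, with $z_i=T_hv(r_i)$ and $\mu_i=1/M$, such that $\max_i|\widehat u_i-\mathcal Gv(r_i)|\le\varepsilon$ with probability at least $1-\varepsilon$.*

*(c) If $v,w$ have the same token law and are not translates, some such $\mathcal G$ cannot be approximated arbitrarily well in $L^2$ on $\{v,w\}$ by maps of the form (2).*

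For $d\ge2$, position-free models are therefore universal on all compact sets of analytic fields **if and only if $K\ge2$**. In part (b), the token count does not grow as $\varepsilon\to0$.

The counterexamples appear in Section 3.1, and all remaining proofs are in Appendix C.

## 3 EVALUATION ON EXPLICIT EXAMPLES

### 3.1 FAILURE BELOW THE THRESHOLDS

**Degree zero.** The fields $v(x)$ and $v(2x)$ have the same distribution of values. If $v$ is nonconstant, their gradients have different $L^2$ norms, so they are not translates.

**Degree one.** For $d\ge2$, take

$$v=\sin(x_2+\sin x_1),\qquad w=\sin\big(x_2+\tfrac12\sin2x_1\big).$$

In each case, the argument $\theta$ of the outer sine is uniform modulo $2\pi$ and independent of $x_1$. Both $1$-jets therefore have the law of $(\sin\theta,\cos\theta\cos t,\cos\theta,0,\dots,0)$, with $\theta,t$ independent and uniform. Only $w$ has period $\pi$ in $x_1$, so they are not translates.

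**Every degree.** Add two smooth bumps with small disjoint supports, different heights and unique maxima. Moving the lower bump slightly preserves every token law. The new field is not a translate of the old one, because the global maximum has not moved.

### 3.2 TOKEN COUNTS

Table 1: **Tokens per Fourier mode as $N\to\infty$, for $d=2$** (Theorem 2 and Remark 13).

| $K$ | $D$ | Known centers | Unknown centers | Ratio |
|---|---|---|---|---|
| 1 | 3 | 1/3 | 1 | 3 |
| 2 | 6 | 1/6 | 1/4 | 1.5 |
| 3 | 10 | 1/10 | 1/8 | 1.25 |

## 4 CONCLUSION

For periodic scalar fields, polynomial tokens can do the work of positional encodings. Degree one suffices for almost every smooth input and degree two for every analytic input. For generic band-limited configurations, the price is asymptotically $d$ coefficients per token.

These results concern identifiability and approximation. We give no bound on the network size or on the constant in (5), and we report no experiments. Whether position-free models can be trained efficiently remains open.

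## A NOTATION

| Symbol | Description |
|---|---|
| $p,\ H$ | Gradient and Hessian of $v$ |
| $f,\ g$ | The maps $J^1v$ and $J^1w$ |
| $\mathrm df$ | Differential of $f$ |
| $\mathrm{Sing}(v)$ | Compact set where $\mathrm df$ is not injective |
| $\mathcal H^k$ | $k$-dimensional Hausdorff measure |
| $\lambda_\Omega$ | Uniform probability measure on $\Omega$ |
| $\zeta=(e^{ir_1},\dots,e^{ir_d})$ | Coordinates extending a point of $\mathbb T^d$ to $(\mathbb C^*)^d$ |

## B RELATED WORK

### B.1 Universality of Neural Operators

Lanthaler et al. (2023) prove that one average suffices when the pointwise maps receive coordinates. Wen & Mishra (2026) derive universality of Transolver from this principle. Furuya et al. (2026) represent a field by a measure on its graph, which includes position. Equivariant convolutional networks (Yarotsky, 2022) use the spatial arrangement of their inputs. Approximating continuous functions of a token and a measure is also well understood (Zaheer et al., 2017; Furuya et al., 2025), and we reuse that argument.

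### B.2 Reconstruction Without Locations

The closest geometric antecedent is Cartan's method of signatures (Olver, 1995). Under constant-rank hypotheses, it identifies an object locally from its differential invariants, using one order more than is needed for their rank to stabilize. Proposition 9 uses this mechanism. Minkowski's theorem recovers a convex body from its surface area measure (Horn, 1984), and Theorem 1(b) is a relative of it for nonconvex functions. Our use of prevalence follows Sauer et al. (1991).

In sampling theory, Kumar (2015) shows that values at unknown uniform locations do not determine a band-limited field. Positive results add the order of the samples (Kumar, 2015), constraints on their locations (Elhami et al., 2018), or a known set of measurements with unknown labels (Unnikrishnan et al., 2018). With known centers, the count $n/D$ for jets belongs to the theory of Hermite interpolation (Alexander & Hirschowitz, 2000).

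### B.3 Relation to This Work

To our knowledge, first-order rigidity, the dimension-independent threshold for all analytic periodic fields, and the count (4) are new. Four auxiliary devices are borrowed:

- the flatness of nullity leaves in Lemma 8 (Hartman & Nirenberg, 1959);
- the face condition in Lemma 10 (Kouchnirenko, 1976);
- the elimination in Lemma 12 (Dumnicki & Jarnicki, 2007; Draisma, 2008);
- the use of one extra sample to pass from local to global uniqueness (see Breiding et al., 2023).

## C THEORETICAL ANALYSIS

### C.1 Setting and Standard Facts

We use the following facts.

**(F1)** If $F(x,q)\in\mathbb R^k$ is smooth and its derivative in the finite-dimensional parameter $q$ is everywhere surjective, then $0$ is a regular value of $F(\cdot,q)$ for almost every $q$.

**(F2)** Removing a relatively closed $\mathcal H^{d-1}$-null set from a connected open subset of $\mathbb T^d$ leaves it connected.

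**(F3)** The gradient of a $C^1$ function vanishes almost everywhere on its zero set.

**(F4)** A morphism of complex affine varieties that is proper in the Euclidean topology is finite. If it is also generically injective, with smooth irreducible source, it is the normalization of its image. Normalization is unique up to an isomorphism over the image.

**(F5)** Let $\pi$ be a continuous map from a compact space onto a Hausdorff space. A continuous function that is constant on the fibers of $\pi$ factors continuously through $\pi$.

### C.2 Regular Fields

Where $p_d\ne0$ and $H$ is invertible, let $E$ be the $d\times(d-1)$ matrix with columns $e_k-(p_k/p_d)e_d$. These columns span $p^\perp$. Define

$$Q=E^\top HE/p_d,\qquad Y=H^{-1}p.$$

Let $\pi_1,\dots,\pi_L$ be the monomials of degree at most $d-1$ in the entries $Q_{kl}$, $k\le l$. Regarding $Y$ as a derivation, form the Wronskian

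$$W_v=\det\big(Y^{j-1}\pi_l(Q)\big)_{j,l=1}^L.$$

This is a fixed rational function of $J^{L+1}v$. For $d=1$, we have $L=1$ and $W_v=1$.

We call $v$ **regular** if:

- **(R1)** all its critical points are nondegenerate;
- **(R2)** $\mathcal H^{d-1}(\mathrm{Sing}(v))=0$;
- **(R3)** whenever $x\ne x'$ and $f(x)=f(x')$, the ranges of $\mathrm df(x)$ and $\mathrm df(x')$ together span $\mathbb R^{d+1}$;
- **(R4)** $W_v$ is defined and nonzero almost everywhere.

Under (R3), the pairs $x\ne x'$ with $f(x)=f(x')$ form a manifold of dimension $d-1$. Hence

$$f^{-1}(f(x))=\{x\}\quad\text{for almost every }x. \tag{6}$$

**Lemma 4 (Prevalence).** *Let $N_0=L+1$. For every field $v_0$ and almost every $q\in V_{N_0}$, the field $v_0+q$ is regular.*

*Proof.* Up to a monomial factor, the complexification of $V_{N_0}$ contains all polynomials in $\zeta$ of degree at most $2N_0$. Thus $V_{N_0}$ realizes every $(L+1)$-jet at one point, and every pair of $1$-jets at two distinct points.

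Apply (F1) to the three maps

$$x\mapsto p(x),\qquad (x,\xi)\mapsto(p\cdot\xi,H\xi)\ \ (|\xi|=1),\qquad (x,x')\mapsto f(x)-f(x')\ \ (x\ne x').$$

The first and third give (R1) and (R3). The zero set of the second has dimension $(2d-1)-(d+1)=d-2$, and is empty if $d=1$. It projects onto $\mathrm{Sing}(v)$, which gives (R2).

By Fubini's theorem, (R4) follows once the rational function $W$ is shown to be nonzero. For $d\ge2$, write $x=(x',t)$ and consider the germ

$$v=e^t\big(1+\tfrac12x'^\top\Gamma(t)x'\big),\qquad \Gamma_{kl}(t)=\gamma_{kl}e^{\omega_{kl}t}.$$

Take $\gamma$ symmetric and invertible with nonzero entries. Take $\omega$ symmetric, with its entries for $k\le l$ rationally independent. On the axis $x'=0$ near the origin, $Y=e_d$ and $Q=\Gamma(t)$. The functions $\pi_l(Q)$ are therefore nonzero multiples of exponentials with distinct rates, and their Wronskian is nonzero. □

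### C.3 Rigidity of First-Order Tokens

**Lemma 5 (Local rigidity).** *Let $w$ be $C^2$, and let $\Psi$ be a local $C^1$ diffeomorphism with $g=f\circ\Psi$ near $y_0$. Put $x_0=\Psi(y_0)$. Then $\mathrm d\Psi(y_0)=I$ in either of the following cases:*

*(a) $x_0$ is a nondegenerate critical point of $v$;*

*(b) $W_v(x_0)$ is defined and nonzero, and $|\det\mathrm d\Psi|$ is constant near $y_0$.*

*Proof.* In both cases $H(x_0)$ is invertible, and so is $\nabla^2w=H\,\mathrm d\Psi$. Let $x(p)$ and $y(p)$ be the local inverses of $\nabla v$ and $\nabla w$, so that $\Psi(y(p))=x(p)$. In local coordinates, put

$$a(p)=y(p)-x(p),\qquad B=\mathrm da=(\nabla^2w)^{-1}-H^{-1}.$$

The matrix $B$ is symmetric, and $(\mathrm d\Psi)^{-1}=I+BH$. Differentiating $w(y(p))=v(x(p))$ gives $p^\top B=0$. By symmetry $Bp=0$, so $a$ is constant along radial segments.

In case (a), $a$ is defined on a ball centered at $p=0$. It is constant there by continuity, so $B=0$.

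In case (b), differentiating $a(tp)=a(p)$ in $p$ gives $tB(tp)=B(p)$ for $t$ near $1$. Let $B'$ be the upper-left $(d-1)\times(d-1)$ block of $B$. Since $B$ is symmetric with range in $p^\perp$, we have $B=EB'E^\top$. The matrix $b=p_dB'$ is constant along radial segments, and

$$\det(\mathrm d\Psi)^{-1}=\det(I_d+EB'E^\top H)=\det(I_{d-1}+bQ).$$

The left side is a constant $\kappa$ near $y_0$.

With $p_0=\nabla v(x_0)$, the curve $t\mapsto x(e^tp_0)$ is an integral curve of $Y$. Along it, $\det(I+bQ)-\kappa$ is a fixed linear combination of the $\pi_l(Q)$ that vanishes identically. Since $W_v(x_0)\ne0$, all its coefficients vanish. Its linear part is $\operatorname{tr}(bQ)$, so $b=0$ and $B(p_0)=0$. □

**Lemma 6 (Lifting).** *Let $v$ be regular and $w\in C^2(\mathbb T^d)$. Suppose $f_\#\lambda_\Omega=g_\#\lambda_{\Omega'}=\nu$ for nonempty open sets $\Omega,\Omega'\subseteq\mathbb T^d$. Put*

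$$Z=f(\mathrm{Sing}(v)),\qquad X=\mathbb T^d\setminus f^{-1}(Z),\qquad X'=\Omega'\setminus g^{-1}(Z).$$

*Then $X$ is connected and $X'$ has full measure in $\Omega'$. There is a local $C^1$ diffeomorphism $\Psi:X'\to X$ with $g=f\circ\Psi$ and $\Psi_\#\lambda_{\Omega'}=\lambda_\Omega$.*

*Proof.* The set $Z$ is compact and $\mathcal H^{d-1}$-null. So is $f^{-1}(Z)$, by (R2) and because $f$ is locally bi-Lipschitz off $\mathrm{Sing}(v)$. Thus $X$ is connected by (F2). Also $\nu(Z)=0$, so $X'$ has full measure. Note that $g(\Omega')\subseteq\operatorname{supp}\nu\subseteq f(\mathbb T^d)$.

Fix $y\in X'$ and put $z=g(y)$. The fiber $f^{-1}(z)$ consists of finitely many immersion points $x_j$. Hence $\nu(B(z,t))\le Ct^d$ for small $t$.

Suppose that $\mathrm dg(y)\xi=0$ for a unit vector $\xi$. There is $c>0$ such that, for every fixed $A$ and all small $t$, the cylinder

$$\{y+s\xi+\eta:\ |s|\le At,\ \eta\perp\xi,\ |\eta|\le ct\}$$

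is mapped by $g$ into $B(z,t)$. Its volume is a fixed multiple of $At^d$, which is a contradiction for large $A$. So $g$ is an immersion on $X'$.

Near $z$, the set $f(\mathbb T^d)$ is a union of embedded sheets $f(U_j)$, where $U_j$ is a small closed ball around $x_j$. The finitely many closed sets $g^{-1}(f(U_j))$ cover a neighborhood of $y$, so the union of their interiors is dense in it.

On the $j$th interior, the range of $\mathrm dg$ is the tangent space of sheet $j$. If that interior accumulates at $y$, continuity gives $\operatorname{ran}\mathrm dg(y)=\operatorname{ran}\mathrm df(x_j)$. By (R3), this can hold for only one $j$. By density, $g$ maps a whole neighborhood of $y$ into that sheet.

Define $\Psi(y)$ as the unique point of $f^{-1}(g(y))$ with matching tangent space. Locally $\Psi=(f|_{U_j})^{-1}\circ g$, which is a $C^1$ diffeomorphism.

Finally, $\Psi_\#\lambda_{\Omega'}$ and $\lambda_\Omega$ are absolutely continuous and have the same image under $f$. By (6), they are equal. □

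**Proposition 7.** *Every regular field is $1$-rigid, even against $C^2$ competitors.*

*Proof.* The second condition of rigidity follows from (6). For the first, apply Lemma 6 with $\Omega=\Omega'=\mathbb T^d$.

If $A\subset X$ is compact, then $\Psi^{-1}(A)$ is closed in the compact set $g^{-1}(f(A))\subset X'$. Thus $\Psi$ is proper, and hence a finite covering of the connected set $X$. Change of variables and continuity give

$$\sum_{y\in\Psi^{-1}(x)}|\det\mathrm d\Psi(y)|^{-1}=1\qquad\text{for every }x\in X. \tag{7}$$

By (R1), no point of $Z$ has zero gradient component. A maximum point $x_0$ of $v$ therefore lies in $X$. By Lemma 5(a), every term of (7) at $x_0$ equals one. The covering thus has one sheet, so $X'$ is connected and $|\det\mathrm d\Psi|\equiv1$.

Lemma 5(b) and (R4) give $\mathrm d\Psi=I$ almost everywhere, and hence everywhere on $X'$. So $\Psi(y)=y+a$ for a constant $a$. Since $X'$ is dense, $w=\tau_av$. □

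### C.4 Rigidity of Second-Order Tokens

Periodicity forces any degeneracy of an analytic Hessian to come from a translation symmetry.

**Lemma 8 (Constant nullity).** *Let $v$ be analytic, and let $O$ be the open set of full measure where $H$ has maximal rank. Then $\ker H$ is a fixed subspace $\mathcal N$ on $O$, and $v$ is invariant along $\mathcal N$.*

*Proof.* Let $\xi,\eta$ be local smooth sections of $\ker H$ on $O$, and let $e$ be a constant vector. Differentiating $H(\xi,\eta)=0$ along $e$ gives $\nabla^3v(\xi,\eta,e)=0$. Differentiating $H(\eta,e)=0$ along $\xi$ then gives $H(\partial_\xi\eta,e)=0$.

Thus $\partial_\xi\eta\in\ker H$. The distribution $\ker H$ is therefore integrable, and its leaves are open pieces of affine subspaces.

The gradient is constant on the leaf through $x\in O$. By analyticity, it is constant on all of $x+\ker H(x)$. By continuity, it is constant on the closure of this set in $\mathbb T^d$, which is a coset of a subtorus. The tangent space of that subtorus contains $\ker H(x)$ and is annihilated by $H(x)$. So $\ker H(x)$ is a rational subspace.

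There are only countably many rational subspaces. The continuous map $x\mapsto\ker H(x)$ is therefore equal to a constant $\mathcal N$ on some ball. By analyticity, $H\xi=0$ everywhere for $\xi\in\mathcal N$, and so $\ker H=\mathcal N$ on $O$ by dimension. Finally, $\partial_\xi v$ is constant, and it is zero by periodicity. □

**Proposition 9.** *Every analytic field is $2$-rigid.*

*Proof.* Constant fields are clearly rigid, so let $v$ be nonconstant. Let $w$ be smooth with $\nu_2(w)=\nu_2(v)$. Then $w$ is also invariant along $\mathcal N$. Lift both fields to $\mathbb R^d$ and regard them as functions on $\mathcal N^\perp$, where $H$ is invertible on $O$.

Cover $O$ by countably many open sets $U$ on which $\nabla v$ is a diffeomorphism onto its image. On the open set where it is defined, put $\Psi_U=(\nabla v|_U)^{-1}\circ\nabla w$, and let

$$A_U=\{y:\ J^2w(y)=J^2v(\Psi_U(y))\}.$$

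On $A_U$ the Hessians agree, so $\mathrm d\Psi_U=I$. If $\partial^\alpha w-(\partial^\alpha v)\circ\Psi_U$ vanishes almost everywhere on $A_U$, so does its gradient, by (F3). By induction, these differences vanish almost everywhere on $A_U$ for all $\alpha$.

Consequently, for almost every $y$, each $x\in O$ with $J^2v(x)=J^2w(y)$ satisfies $\partial^\alpha v(x)=\partial^\alpha w(y)$ for all $\alpha$.

The two laws have the same support, so every $y$ has a matching point $x$. For almost every $y$, the Hessian of $w$ has maximal rank, so all matching points lie in $O$. The Cauchy bounds $|\partial^\alpha v|\le C^{|\alpha|+1}\alpha!$ therefore hold for $w$ almost everywhere, and hence everywhere. Thus $w$ is analytic, and equality of Taylor series gives $\tau_yw=\tau_xv$.

This proves the first condition of rigidity. Taking $w=v$ proves the second. □

### C.5 Recovery from Finitely Many Tokens

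Let $K\ge1$ and $N\ge2$. For $v=\sum_{m\in\Lambda}v_me^{im\cdot x}$, linearity of (1) gives

$$T_hv=\sum_{m\in\Lambda}\sigma_h(m)\,v_m\,\zeta^m,\qquad \sigma_h(m)\in\mathbb C^D.$$

This formula extends $T_hv$ to $(\mathbb C^*)^d$ and to complex coefficients. The fit reproduces polynomials of degree at most $K$. Hence $\sigma_h(m)$ is entire in $h$, with $\sigma_0(m)=((im)^\alpha)_{|\alpha|\le K}$.

For $h=0$, every nonempty $S\subseteq\Lambda$ satisfies

$$\dim\operatorname{span}\{\sigma_h(m):m\in S\}\ge1+\dim\operatorname{aff}S. \tag{8}$$

This amounts to the nonvanishing of finitely many minors, so it holds for all but countably many $h$. We assume (8) in the next two lemmas.

Call $v\in V_N$ **good** if all $v_m$ are nonzero, $T_hv$ is proper on $(\mathbb C^*)^d$, and its set of double pairs

$$\{(\zeta,\zeta'):\ \zeta\ne\zeta',\ T_hv(\zeta)=T_hv(\zeta')\}$$

has complex dimension at most $d-1$. For a good field, almost every real center is the only preimage of its token.

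**Lemma 10.** *Almost every $v\in V_N$ is good.*

*Proof.* A proper algebraic subset of $\mathbb C^\Lambda$ meets $V_N$ in a null set, so it suffices to treat generic complex coefficients.

*Properness.* Let $S$ be a face of $\Lambda$ of dimension $k<d$, obtained by fixing some coordinates at $\pm N$. Consider the sum $\sum_{m\in S}\sigma_h(m)v_m\zeta^m$, with the common monomial in the fixed coordinates removed. It depends on $k$ variables. By (8), its vanishing at a given point imposes at least $k+1$ independent linear conditions on $v$. For generic $v$, it therefore has no zero.

A sequence leaving every compact subset of $(\mathbb C^*)^d$ has a subsequence in which some coordinates tend to $0$ or $\infty$ and the others converge in $\mathbb C^*$. Divide $T_hv$ by the product of the corresponding $\zeta_j^{-N}$ or $\zeta_j^{N}$, whose modulus tends to infinity. The quotient converges to a value of a face sum, which is nonzero. So $|T_hv|\to\infty$ along the subsequence.

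*Double pairs.* Fix $\zeta\ne\zeta'$, say with $\zeta_j\ne\zeta'_j$, and let $S=\{m\in\Lambda:\zeta^m\ne\zeta'^m\}$. Of any two neighbors in direction $e_j$, at least one lies in $S$. Every line of $\Lambda$ in that direction has at least five points, so it contains two points of $S$. Hence $\dim\operatorname{aff}S=d$.

By (8), the equation $T_hv(\zeta)=T_hv(\zeta')$ imposes at least $d+1$ conditions on $v$. The triples $(v,\zeta,\zeta')$ satisfying it have dimension at most $n+d-1$. Their generic fiber over $v$ has dimension at most $d-1$. □

**Lemma 11 (Token sets separate fields).** *Let $v,w$ be good. If $T_hv(r)\in T_hw(\mathbb T^d)$ for a positive-measure set of $r\in\mathbb T^d$, then $w$ is a translate of $v$.*

*Proof.* By (F4), the complex images $\Sigma_v,\Sigma_w$ are closed irreducible varieties of dimension $d$, and $T_hv,T_hw$ are their normalizations. The algebraic set $(T_hv)^{-1}(\Sigma_w)$ meets $\mathbb T^d$ in positive measure, so it is all of $(\mathbb C^*)^d$. Thus $\Sigma_v=\Sigma_w$.

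By uniqueness of normalization, $T_hw=T_hv\circ\Psi$ for an automorphism $\Psi$ of the variety $(\mathbb C^*)^d$. Units in the Laurent polynomial ring are scalar multiples of monomials. Hence $\Psi(\zeta)^m=\eta^m\zeta^{Am}$ for some $\eta\in(\mathbb C^*)^d$ and $A\in GL_d(\mathbb Z)$.

Comparing coefficients shows, for each $m\in\Lambda$, that $Am\in\Lambda$ and

$$\sigma_h(Am)\,w_{Am}=\sigma_h(m)\,v_m\,\eta^m\ne0.$$

By (8), distinct frequencies have linearly independent vectors $\sigma_h$. So $Am=m$ and $w_m=\eta^mv_m$. Both fields are real, which forces $|\eta_j|=1$ for every $j$. □

Let $\Theta_M(v,r)=(T_hv(r_i))_{i\le M}$. The kernel of its differential consists of the tuples $(u,a_1,\dots,a_M)$ satisfying

$$T_h(u+a_i\cdot\nabla v)(r_i)=0,\qquad i=1,\dots,M. \tag{9}$$

It always contains the $d$-dimensional space given by $a_i=a$ and $u=-a\cdot\nabla v$.

**Lemma 12 (Generic rank).** *Let*

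$$M_0=\min\big\{n-d,\ \lfloor n/(D-d)\rfloor+K(2N+1)^{d-1}\big\}.$$

*For $h=0$ and all but countably many $h>0$, the kernel of $\mathrm d\Theta_{M_0}$ has dimension $d$ almost everywhere.*

*Proof.* The Jacobian minors are holomorphic in $(h,v,r)$. It therefore suffices to find one configuration, possibly complex, whose kernel has dimension $d$ at $h=0$.

*The bound $n-d$.* Take $v=\sum_k\cos x_k$. Near $0$, the matrix $H$ is invertible and $p=\nabla v$ is a coordinate ranging over a ball centered at $0$. The components of (9) of orders one and zero give

$$a_i=-H^{-1}\nabla u(r_i),\qquad \ell_{r_i}(u)=0,\qquad\text{where }\ \ell_r(u)=\big(u-p\cdot H^{-1}\nabla u\big)(r).$$

In the coordinate $p$, this functional is $u-p\cdot\nabla_pu$. If it vanishes throughout the ball, then $u$ is homogeneous of degree one in $p$. Being differentiable at $0$, it is linear in $p$. By analyticity, $u=c\cdot\nabla v$ everywhere.

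The functionals $\ell_r$ thus have a common kernel of dimension $d$, and some $n-d$ of them cut it out. Since $u$ determines the $a_i$, these centers work. This also settles $K=1$, for which $M_0=n-d$.

*The second bound, for $K\ge2$.* Take the complex field $v=\sum_ke^{ix_k}$. Let $\mathcal P$ be the space of polynomials of degree at most $K$ that vanish at $e_1,\dots,e_d$. It has dimension $D-d$. Its common zeros are exactly these $d$ points, since it contains $1-\sum_km_k$ and all $m_k(m_k-1)$.

For $P\in\mathcal P$, the operator $P(-i\nabla)$ annihilates $a_i\cdot\nabla v$. Writing $\zeta_{(i)}$ for the $i$th center, (9) therefore implies

$$\sum_{m\in S}P(m)\,u_m\,\zeta_{(i)}^m=0\qquad(P\in\mathcal P,\ i\le M), \tag{10}$$

with $S=S_0:=\Lambda\setminus\{e_1,\dots,e_d\}$.

For any $S\subseteq S_0$, let $M(S)$ be the least number of complex centers for which (10) has only the zero solution, with $M(\emptyset)=0$. Let $k$ be the dimension of the restriction of $\mathcal P$ to $S$. We claim that some $S'\subseteq S$ of size $k$ satisfies

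$$M(S)\le1+M(S\setminus S').$$

Choose $\omega\in\mathbb R^d$ with the numbers $\omega\cdot m$ distinct on $\Lambda$. Gaussian elimination gives $k$ pivots $b\in S$ and polynomials $P_b\in\mathcal P$ such that $P_b(b)=1$, while $P_b(m)=0$ for all $m\in S$ with $\omega\cdot m>\omega\cdot b$. Let $S'$ be the set of pivots.

Place one center at $(t^{\omega_1},\dots,t^{\omega_d})$. After division by $t^{\omega\cdot b}$, its equation for $P_b$ tends to $u_b=0$ as $t\to\infty$. Add centers that work for $S\setminus S'$. The limiting system has full column rank, and hence so does the system for large $t$. This proves the claim.

By the Schwartz–Zippel lemma, a nonzero polynomial of degree at most $K$ has at most $K(2N+1)^{d-1}$ zeros in $\Lambda$. While $S$ is larger than this, each step removes $D-d$ elements. Afterwards each step removes at least one, because $\mathcal P$ has no common zero in $S_0$. Hence

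$$M(S_0)\le\lfloor n/(D-d)\rfloor+K(2N+1)^{d-1}.$$

With these centers, and any additional ones, (9) forces $u\in\operatorname{span}\{e^{ix_k}\}$. The Hessian of $v$ is everywhere invertible, so $u$ determines the $a_i$. The kernel has dimension $d$. □

**Remark 13 (Known centers).** With known centers, at least $n/D$ tokens are needed by linear algebra. The same elimination, applied to all polynomials of degree at most $K$ and to $S=\Lambda$, shows that $n/D+K(2N+1)^{d-1}$ generic tokens suffice.

### C.6 Proofs of Theorems 1, 2 and 3

*Proof of Theorem 1.* Part (b) follows from Lemma 4 and Proposition 7. The first assertion of (c) is Proposition 9. The negative assertions were proved in Section 3.1. □

*Proof of Theorem 2.* Exclude the countably many $h$ for which (8) or Lemma 12 fails.

*Lower bound.* The analytic map $\Theta_M$ has locally constant rank almost everywhere. At such a point, its fiber is locally a manifold of dimension at least $n+dM-DM$. If $M(D-d)<n-d$, this exceeds the dimension $d$ of the translation orbit. The configuration is then not determined.

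*Upper bound.* Remove the common translation by fixing the first center at $0$. The resulting parameter manifold has dimension $k=n+d(M_0-1)$. By Lemmas 10 and 12, outside a null set $Z$ the map $\Theta=\Theta_{M_0}$ is an immersion and $v$ is good.

Since $\Theta$ is locally Lipschitz, $\mathcal H^k(\Theta(Z))=0$. Since it is locally bi-Lipschitz off $Z$, the set $\Theta^{-1}(\Theta(Z))$ is null. For almost every configuration, the whole fiber therefore consists of immersion points with good fields. This fiber is discrete, and hence countable.

Add one more center. By Lemma 11, almost every choice rules out all fields in the fiber that are not translates of $v$. Almost every center is also the only preimage of its token under $T_hv$, so the centers are determined as well. The set of determined configurations is semialgebraic in trigonometric coordinates, so Fubini's theorem applies. This gives $M^*\le M_0+1$. The same observation about centers shows that almost every configuration is determined for every $M\ge M^*$.

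*Stability.* Let $M\ge M^*$ and again fix the first center. Then $\Theta_M$ is an immersion almost everywhere, since otherwise its generic fibers would have positive dimension. Near a determined immersion point, (5) follows from injectivity of the differential. Outside a neighborhood of that point, the token discrepancy is bounded below on bounded parameter sets, by compactness and uniqueness. This proves (5). □

*Proof of Theorem 3.* Let $B\subset\mathbb R^D$ be a closed ball, and give its probability measures the weak topology. Polynomials in $z$ and in finitely many moments of $\nu$ separate points of $B\times\operatorname{Prob}(B)$. By Stone–Weierstrass, they approximate any continuous function on a compact subset. Multilayer perceptrons approximate the inner monomials and the outer polynomial uniformly on compact sets (Leshno et al., 1993). It therefore suffices to construct continuous functions of $(z,\nu)$.

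(a) Fix $v\in\mathcal K$. Choose a compact set $A$ of nearly full measure on which the second condition of rigidity holds. Since $\mathcal Gv(x)=\mathcal G(\tau_xv)(0)$, the function $\mathcal Gv|_A$ is constant on the fibers of $J^Kv$. By (F5) and Tietze's theorem, it equals $\beta_v\circ J^Kv$ on $A$, where $\beta_v$ is continuous on $\mathbb R^D$ and bounded by $\|\mathcal Gv\|_\infty$. Taking $A$ large enough, the function

$$e_v(w)=\|\beta_v\circ J^Kw-\mathcal Gw\|_{L^2}$$

satisfies $e_v(v)<\varepsilon/3$.

The function $e_v$ is continuous and translation-invariant. By the first condition of rigidity and (F5), it descends to a continuous function on the compact set $\nu_K(\mathcal K)$. Choose a finite subcover of this set by the sets $\{e_{v_l}<\varepsilon/3\}$, and a subordinate partition of unity $\chi_l$. By convexity of the norm,

$$F(z,\nu)=\sum_l\chi_l(\nu)\,\beta_{v_l}(z)$$

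has error below $\varepsilon/3$ throughout $\mathcal K$. Approximate $F$ uniformly within $\varepsilon/3$ by a pooled network.

The jets of fields in $\mathcal K$ are uniformly Lipschitz. The piecewise constant token field is therefore uniformly within $O(\delta)$ of $J^Kv$. By uniform continuity of $\phi$ and $\Phi$ on compact sets, this changes the output by at most $\varepsilon/3$ for small $\delta$.

(b) Choose a compact set $A$ of determined configurations with probability at least $1-\varepsilon$. On $A\times\{1,\dots,M\}$, consider the continuous map

$$(v,r,i)\mapsto\Big(z_i,\ \frac1M\sum_j\delta_{z_j}\Big).$$

Two triples with the same image differ by a relabeling and a translation. They therefore have the same value of $\mathcal Gv(r_i)$. By (F5), this value is a continuous function of the image, and a pooled network approximates it within $\varepsilon$.

(c) Let $\mathcal Gu$ be the constant function $\min_a\|u-\tau_av\|_{L^2}$. This operator is continuous and commutes with translations. It equals $0$ at $v$ and some $c>0$ at $w$. The outputs of (2) at $v$ and $w$ have the same distribution, and hence the same $L^2$ norm. One of the two errors is therefore at least $c/2$. □

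### C.7 Extension to Unknown Domains

Among regular fields, first-order tokens also determine the region from which they were taken.

**Proposition 14.** *Let $v,w$ be regular, and let $\Omega,\Omega'\subseteq\mathbb T^d$ be nonempty connected open sets. If $(J^1v)_\#\lambda_\Omega=(J^1w)_\#\lambda_{\Omega'}$, there is $a$ such that $w=\tau_av$ on $\Omega'$ and $\Omega'+a=\Omega$ up to a null set.*

*Proof.* Let $\Psi$ be the lift from Lemma 6. If $\Psi(y)=\Psi(y')$ with $y\ne y'$, then $g$ has the same value and tangent space at both points, contradicting (R3) for $w$. So $\Psi$ is injective. Change of variables and continuity then give $|\det\mathrm d\Psi|\equiv|\Omega|/|\Omega'|$. By Lemma 5(b) and (R4), $\mathrm d\Psi=I$.

By (R2) for $w$, the set $g^{-1}(Z)$ is $\mathcal H^{d-1}$-null, so $X'$ is connected by (F2). Thus $\Psi(y)=y+a$. The two conclusions follow from $g=f\circ\Psi$ and $\Psi_\#\lambda_{\Omega'}=\lambda_\Omega$. □
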